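\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\Kd}[1]{\mathcal{K}^{\dagger}_{#1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\LSE}{LSE}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Geometric Operator Q-Learning: Rate-Optimal L\"owner Certificates for Infinite-Horizon Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

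\begin{document}
\maketitle

\begin{abstract}
When actions transform a latent $N\times N$ density matrix, an operator-valued $Q$-function can bound the return of all policies at all latents simultaneously. Das and Das build such a certificate from the operator log-sum-exp and show that it can be learned over a finite horizon. They leave infinite-horizon learning open and do not bound the slack for non-commuting actions. We resolve both questions. Their convergence theorem does not extend: at every discount factor, the recursion can have several fixed points and its sampled update can oscillate forever. We therefore replace its linear averages by matrix geometric means and let it act on $k$ copies of the latent space. The new recursion is monotone and contracts with modulus $\gamma$, for every discount $\gamma<1$, every temperature and arbitrary quantum channels, and its sampled update converges almost surely. With $K$ actions and rewards bounded by $R_{\max}$, the limit at a suitable temperature gives a certificate whose slack at every latent is at most $2R_{\max}(1-\gamma)^{-3/2}\sqrt{\log K/k}$. The bound involves neither $N$ nor the number of states. For $\gamma\ge1/2$, and whenever it is non-trivial, no $k$-copy L\"owner certificate improves it in the worst case by more than an absolute constant. For the original recursion we remove the contraction hypothesis from the certificate theorem, and we determine the exact Lipschitz constant of the operator log-sum-exp.
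\end{abstract}

\section{Introduction}\label{sec:intro}

A sequence of quantum gates or rigid rotations cannot be reordered without changing its effect. \citet{das2026} model control problems of this kind as operator-latent decision processes and store a matrix $Q(s,a)$ for each state and action. Their main result (Theorems 2 and 3 there) is that a soft Bellman recursion on these matrices yields a \emph{certificate}, an upper bound on the value of every policy at every latent, and that sampled updates converge to it when the horizon is finite.

For an infinite horizon their result is much weaker. Truncations certify up to a tail term, but a fixed point is shown to certify only under contraction, and there is no learning guarantee. Outside the commuting case their sufficient condition for contraction is
\begin{equation}\label{eq:old}
\gamma e^{2\beta M_\beta}<1,\qquad M_\beta=\frac{R_{\max}+\gamma\beta^{-1}\log K}{1-\gamma},
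\end{equation}
where $\beta$ is the inverse temperature. The left side is at least $\gamma K^{2\gamma/(1-\gamma)}$. So with two or more actions, \eqref{eq:old} fails for all $\gamma\ge0.4$, whatever the rewards and the temperature. We construct a certificate that can be learned at every discount factor and whose slack can be made arbitrarily small.

\paragraph{A one-step example.}
Let an agent choose between the reward observables $\sigma_z=\operatorname{diag}(1,-1)$ and $-\sigma_z$. The optimal value $|\Tr\rho\sigma_z|$ vanishes at $\rho=I/2$, yet any matrix that dominates both observables reads at least $1$ there. On $k$ copies of the latent, the absolute value of the averaged observable $k^{-1}\sum_l\sigma_z^{(l)}$ overestimates by at most $k^{-1/2}$. The difficulty is to retain this accuracy through infinitely many maximisations and expectations of operators that do not commute.

\paragraph{Geometric averaging for control.}
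A soft backup is a sum of the matrices $e^{\beta Q}$ followed by a linear average of logarithms. Passing between these two coordinates destroys monotonicity, because the exponential is not operator monotone. We work with $Z=e^{\beta Q}$ throughout and use geometric means for discounting, for expectation and for the learning step. Each operation is then monotone. Each also respects the two outer terms of Jensen's inequality
\[
-\log\Tr(\nu Z^{-1})\le\Tr(\nu\log Z)\le\log\Tr(\nu Z),
\]
where $\nu$ is a density matrix. At the fixed point, up to a small error in the reward, the left term is a supersolution and the right term a subsolution of the scalar Bellman equation on the continuum of latents. This pins the middle term to the true soft value.

\paragraph{Scope.}
As in \citet{das2026}, the action maps are known, the transition kernel is unknown, and the reward observable may be estimated. The $k$ copies exist only in the stored table: each update uses one ordinary transition. The price of accuracy is the size of the stored operators (Section~\ref{sec:limits}). The paper is theoretical and reports no experiments.

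\paragraph{Relation to prior work.}
The model, the log-sum-exp recursion and the notion of a L\"owner certificate are due to \citet{das2026}. Earlier, \citet{gaubert2017} used L\"owner upper bounds for dynamic programming with switched systems. They met the same loss of monotonicity, obtained eigenvectors from Brouwer's theorem, and suggested a geometric mean as a damping step. We borrow the use of tensor powers from \citet{blondel2005}, who approximate the joint spectral radius of $K$ matrices within a dimension-free factor $K^{O(1/k)}$. That problem has no discounting, additive rewards or random transitions, which are the features that call for geometric means here.

\citet{holtorf2023} give sum-of-squares bounds for continuous-time quantum feedback control and prove convergence when the value function is smooth. Sparse sampling \citep{kearns2002} has dimension-free accuracy, but plans afresh at each query instead of storing a bound valid at all latents. Our tools are the order properties of the Karcher mean \citep{lawson2011}, the law of large numbers of \citet{sturm2003}, and the noise-splitting argument of \citet{tsitsiklis1994}. The factor $\sinh t/t$ in Section~\ref{sec:lse} is familiar from the derivative of the matrix exponential. \citet{sharon2026} obtain it as the sharp distortion between the log-Euclidean and Riemannian metrics.

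\paragraph{Contributions.}
(1) A monotone $\gamma$-contractive operator recursion whose fixed point certifies with dimension-free slack $O(k^{-1/2})$ (Theorem~\ref{thm:main}).
(2) Almost-sure convergence of its sampled update for an infinite horizon (Theorem~\ref{thm:sampled}), and an a priori guarantee for greedy control (Corollary~\ref{cor:greedy}).
(3) For the original recursion, the exact Lipschitz constant (Proposition~\ref{prop:lip}), certification without contraction (Theorem~\ref{thm:lse}), and counterexamples to uniqueness and convergence (Proposition~\ref{prop:counter}).
(4) A lower bound on the slack that matches (1) within a factor of $40$ (Theorem~\ref{thm:lower}).

\section{Preliminaries}\label{sec:prelim}

\paragraph{Operators.}
We write $\nrm\cdot$ for the operator norm, $\nrm\cdot_F$ for the Frobenius norm and $\preceq$ for the L\"owner order. Density matrices have trace one, so our $\Tr(\rho X)$ is the $\tau(\rho X)$ of \citet{das2026} after rescaling $\rho$. For Hermitian $X$, define the half-width of the spectrum and the $k$-copy average by
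\[
\omega(X)=\min_{c\in\mathbb R}\nrm{X-cI},\qquad
X^{[k]}=\frac1k\sum_{l=1}^kI^{\otimes(l-1)}\otimes X\otimes I^{\otimes(k-l)}.
\]
Then $\omega$ is a seminorm, $\Tr(\rho^{\otimes k}X^{[k]})=\Tr(\rho X)$, and $\log(A^{\otimes k})=k(\log A)^{[k]}$ for $A\succ0$. We use three standard facts \citep{bhatia2007}: the logarithm is operator monotone, the inverse is operator convex, and $\Phi(A)^{-1}\preceq\Phi(A^{-1})$ for $A\succ0$ and any positive unital linear map $\Phi$ (Choi's inequality).

\paragraph{Geometric means.}
Let $\delta(A,B)=\nrm{\log(A^{-1/2}BA^{-1/2})}_F$. For positive definite $A_i$ and a probability vector $p$, the \emph{Karcher mean} $\Lambda_p(A_i)$ is the minimiser of $X\mapsto\sum_ip_i\delta^2(X,A_i)$. With two matrices and weights $(1-t,t)$ it equals
\[
A\#_tB=A^{1/2}(A^{-1/2}BA^{-1/2})^tA^{1/2}.
\]
It has the following properties \citep{lawson2011}.
\begin{itemize}
\item[(M1)] It is monotone in each $A_i$.
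\item[(M2)] $\Lambda_p(c_iA_i)=\bigl(\prod_ic_i^{p_i}\bigr)\Lambda_p(A_i)$ for scalars $c_i>0$.
\item[(M3)] It commutes with inversion and with unitary conjugation.
\item[(M4)] $\Lambda_p(A_i)\preceq\sum_ip_iA_i$.
\item[(M5)] It is the unique $X\succ0$ with $\sum_ip_i\log(X^{-1/2}A_iX^{-1/2})=0$.
\end{itemize}
The metric $\delta$ has non-positive curvature. With $G=\Lambda_p(A_i)$ this gives \citep[Props.~2.3 and 4.4]{sturm2003}
\begin{align}
\delta^2(A\#_tB,X)&\le(1-t)\delta^2(A,X)+t\delta^2(B,X)-t(1-t)\delta^2(A,B),\label{eq:npc}\\
\textstyle\sum_ip_i\delta^2(X,A_i)&\ge\delta^2(X,G)+\textstyle\sum_ip_i\delta^2(G,A_i).\label{eq:var}
\end{align}
The \emph{Thompson metric} $d(A,B)=\min\{t\ge0:e^{-t}A\preceq B\preceq e^tA\}$ is complete and satisfies $\nrm{\log A-\log B}\le d(A,B)\le\delta(A,B)$. For tables of matrices, $d$ denotes the maximum over entries.

\section{Geometric Operator Q-Learning}\label{sec:geo}

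\subsection{Processes and certificates}

An operator-latent decision process (OLDP) has a finite state set $\mathcal S$, $K\ge2$ actions, a kernel $P(s'\mid s,a)$ and a discount $\gamma\in(0,1)$. Its latent is an $N\times N$ density matrix $\rho$, which does not influence $P$. Action $a$ sends $\rho$ to $\mathcal K_a(\rho)$, where $\mathcal K_a$ is a quantum channel (completely positive and trace preserving) with unital dual $\Kd a$. The conjugation picture of \citet{das2026} is the case $\mathcal K_a(\rho)=U_a\rho U_a^*$. The reward is $r(s,\rho,a)=\Tr(R(s,a)\mathcal K_a(\rho))$, with $R(s,a)$ Hermitian of norm at most $R_{\max}$. Our bounds depend on the rewards through
\[
W=\frac{\max_{s,a}\omega(R(s,a))}{1-\gamma}\le\frac{R_{\max}}{1-\gamma}.
\]

Let $q^*$ and $v^*$ be the optimal values of the Markov decision process on pairs $(s,\rho)$. For $\beta>0$, let $q^\beta$ be the unique bounded fixed point of the scalar soft Bellman operator
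\[
(\mathcal Bf)(s,\rho,a)=r(s,\rho,a)+\frac\gamma\beta\sum_{s'}P(s'\mid s,a)\log\sum_{a'}e^{\beta f(s',\mathcal K_a(\rho),a')}.
\]
A soft maximum exceeds the maximum by at most $\beta^{-1}\log K$, so
\begin{equation}\label{eq:softgap}
q^*\le q^\beta\le q^*+\frac{\gamma\log K}{\beta(1-\gamma)}.
\end{equation}

Below, $\pi$ ranges over all policies that depend on the history of states and actions. The action value of $\pi$ is $\Tr(\rho Q^\pi(s,a))$, where
\[
Q^\pi(s,a)=\E^\pi\Bigl[\sum_{t\ge0}\gamma^t\,\Kd{a_0}\circ\cdots\circ\Kd{a_t}\bigl(R(s_t,a_t)\bigr)\Bigm|s_0=s,\ a_0=a\Bigr].
\]
Once the initial latent is fixed, the actions determine all later ones. Hence these policies can imitate latent-aware ones, and $q^*(s,\rho,a)=\sup_\pi\Tr(\rho Q^\pi(s,a))$.

\begin{definition}[$k$-copy L\"owner certificate]\label{def:cert}
A table $C$ of Hermitian operators on $(\mathbb C^N)^{\otimes k}$ is a \emph{$k$-copy L\"owner certificate} if $C(s,a)\succeq Q^\pi(s,a)^{[k]}$ for all $s,a,\pi$. Its \emph{slack} at $(s,\rho,a)$ is the non-negative number $\Tr(\rho^{\otimes k}C(s,a))-q^*(s,\rho,a)$.
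\end{definition}

For $k=1$ this is the certificate property of \citet{das2026}. It is then equivalent to $\Tr(\rho C(s,a))\ge q^*(s,\rho,a)$ for all $s,\rho,a$.

\subsection{The geometric Bellman recursion}

Fix $\beta>0$ and $k\ge1$, and set
\[
F(s,a)=\exp\Bigl(\frac{\beta R(s,a)}{k(1-\gamma)}\Bigr),\qquad\eps=\frac{\beta W^2}{2k}.
\]
For a table $Z$ of positive definite operators on $(\mathbb C^N)^{\otimes k}$, define the target of a transition and the backup by
\begin{align}
Y_Z(s,a,s')&=(\Kd a)^{\otimes k}\Bigl(F(s,a)^{\otimes k}\;\#_\gamma\;\sum_{a'}Z(s',a')\Bigr),\label{eq:target}\\
(\G Z)(s,a)&=\Lambda_{P(\cdot\mid s,a)}\bigl(Y_Z(s,a,\cdot)\bigr).\label{eq:geo}
\end{align}
If $k=1$ and the $U_a$, the rewards and $Z=e^{\beta Q}$ are all diagonal, then \eqref{eq:geo} is classical soft value iteration on each diagonal entry of $Q$. In that case it agrees with the recursion of \citet{das2026}.

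\begin{theorem}[Infinite-horizon certificate with dimension-free slack]\label{thm:main}
For every OLDP, every $\beta>0$ and every $k\ge1$:
\begin{itemize}
\item[(i)] $\G$ is monotone and $d(\G Z,\G Z')\le\gamma\,d(Z,Z')$. In particular it has a unique fixed point $Z^\star$.
\item[(ii)] $C^\star=\beta^{-1}\log Z^\star+\eps I$ is a $k$-copy L\"owner certificate.
\item[(iii)] For all $s,a$ and all density matrices $\rho$,
\[
q^\beta(s,\rho,a)\le\Tr\bigl(\rho^{\otimes k}C^\star(s,a)\bigr)\le q^\beta(s,\rho,a)+\frac{\beta W^2}k.
\]
\end{itemize}
Consequently, if $W>0$ and $\beta=W^{-1}\sqrt{\gamma k\log K/(1-\gamma)}$, then
\begin{equation}\label{eq:rate}
0\le\Tr\bigl(\rho^{\otimes k}C^\star(s,a)\bigr)-q^*(s,\rho,a)\le2W\sqrt{\frac{\gamma\log K}{(1-\gamma)k}}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:geo}. It remains valid if $W$ is replaced throughout by any upper bound, such as $R_{\max}/(1-\gamma)$.

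\subsection{Learning and control}

We use the usual asynchronous sampling model, with a filtration $(\F_n)$ and a fixed initial table.

\paragraph{Assumption (S).}
The pair $(s_n,a_n)$, the Hermitian reward estimate $\hat R_n$ and the step sizes $\alpha_n(s,a)\in[0,1]$ are $\F_n$-measurable, and $\alpha_n(s,a)=0$ unless $(s,a)=(s_n,a_n)$. The state $s'_n$ is $\F_{n+1}$-measurable and has law $P(\cdot\mid s_n,a_n)$ given $\F_n$. Almost surely $\hat R_n\to R$, and $\sum_n\alpha_n(s,a)=\infty$ and $\sum_n\alpha_n(s,a)^2<\infty$ for every pair.

\medskip
Let $\hat Y_n(s,a)$ be the target $Y_{Z_n}(s,a,s'_n)$ computed with $\hat R_n$ in place of $R$. The learner moves along a geodesic towards it:
\begin{equation}\label{eq:update}
Z_{n+1}(s,a)=Z_n(s,a)\;\#_{\alpha_n(s,a)}\;\hat Y_n(s,a).
\end{equation}
Only two-matrix means occur, so the update is in closed form. For $N=1$ it is soft $Q$-learning on $\beta^{-1}\log Z_n$.

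\begin{theorem}[Sampled convergence for an infinite horizon]\label{thm:sampled}
Under (S), for every OLDP, every $\beta>0$, every $k\ge1$ and every positive definite $Z_0$, we have $Z_n\to Z^\star$ almost surely. Hence $\beta^{-1}\log Z_n+\eps I\to C^\star$ almost surely.
\end{theorem}

\begin{corollary}[Greedy control is near-optimal]\label{cor:greedy}
Let $C$ be a Hermitian table with $\max_{s,a}\nrm{C(s,a)-C^\star(s,a)}\le\zeta$. Let $\hat\pi$ choose an action maximising $\Tr(\rho^{\otimes k}C(s,a))$. Then at every $(s,\rho)$,
\[
v^*(s,\rho)-v^{\hat\pi}(s,\rho)\le\frac1{1-\gamma}\Bigl(\frac{\log K}\beta+\frac{\beta W^2}k+2\zeta\Bigr).
\]
\end{corollary}

With $\beta=\sqrt{k\log K}/W$, the learned policy asymptotically loses at most $2W\sqrt{\log K/k}/(1-\gamma)$. The corresponding bound of \citet[Prop.~4]{das2026} is expressed through $q^*$ itself, whereas this one is known before learning begins.

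\section{The Operator Log-Sum-Exp at Infinite Horizon}\label{sec:lse}

We now return to the $N\times N$ recursion of \citet{das2026}. Let $\LSE_\beta(x)=\beta^{-1}\log\sum_ie^{\beta x_i}$ and $V_Q(s)=\LSE_\beta(Q(s,\cdot))$. The recursion and its sampled form are
\begin{align}
(\T_\beta Q)(s,a)&=\Kd a\Bigl(R(s,a)+\gamma\sum_{s'}P(s'\mid s,a)V_Q(s')\Bigr),\notag\\
Q_{n+1}(s,a)&=(1-\alpha_n(s,a))\,Q_n(s,a)+\alpha_n(s,a)\,\Kd a\bigl(\hat R_n(s,a)+\gamma V_{Q_n}(s'_n)\bigr).\label{eq:lseupdate}
\end{align}
Their Proposition 6 bounds the Lipschitz constant of $\LSE_\beta$ on $\{\nrm{x_i}\le M\}$ by $e^{2\beta M}$, and they ask for its true growth.

\begin{proposition}[Exact Lipschitz constant]\label{prop:lip}
Let $L(t)=\sinh(t)/t$, with $L(0)=1$. If $\omega(x_i),\omega(y_i)\le M$ for all $i$, then
\[
\nrm{\LSE_\beta(x)-\LSE_\beta(y)}\le L(\beta M)\max_i\nrm{x_i-y_i}.
\]
For all $\beta,M>0$ the constant is best possible, already for $N=K=2$ and $\nrm{x_i},\nrm{y_i}\le M$.
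\end{proposition}

So the growth is exponential. Certification survives nonetheless, because $\T_\beta$ always contracts the amount by which a table \emph{under}estimates $q^*$.

\begin{theorem}[Certification without contraction]\label{thm:lse}
For every OLDP and every $\beta>0$:
\begin{itemize}
\item[(i)] $\T_\beta$ has a fixed point, and each fixed point is a one-copy L\"owner certificate.
\item[(ii)] Under (S), the iterates \eqref{eq:lseupdate} almost surely satisfy
\[
\limsup_n\ \sup_{s,\rho,a}\bigl[q^*(s,\rho,a)-\Tr(\rho Q_n(s,a))\bigr]\le0.
\]
\item[(iii)] If $\gamma L(\beta W)<1$, the fixed point is unique, and under (S) the iterates converge to it almost surely.
\end{itemize}
\end{theorem}

The condition in (iii) follows from \eqref{eq:old}. Unlike \eqref{eq:old}, it holds for a range of $\beta$ at every discount. Some such condition is needed.

\begin{proposition}[Failure of uniqueness and convergence]\label{prop:counter}
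For every $\gamma\in(0,1)$ and $\beta>0$ there are OLDPs with $N=K=2$, unitary actions and deterministic transitions in which, respectively:
(a) there is one state and $\T_\beta$ has at least two fixed points;
(b) there are three states and \eqref{eq:lseupdate} fails to converge, for some initial table and some schedule satisfying (S) with $\hat R_n=R$.
\end{proposition}

The three results are proved in Appendix~\ref{app:lse}.

\section{What $k$ Copies Can Certify, and What They Cost}\label{sec:limits}

A slack of at most $2W$ is always available: take $I$ times the optimal action value of the ordinary decision process with rewards $\lambda_{\max}(R(s,a))$. Together with \eqref{eq:rate}, this shows that every OLDP has a $k$-copy certificate with slack at most $2W\theta_k$, where
\[
\theta_k=\min\Bigl\{1,\sqrt{\frac{\gamma\log K}{(1-\gamma)k}}\Bigr\}.
\]
The next theorem, proved in Appendix~\ref{app:lower}, shows that the dependence on each of $W$, $k$, $K$ and $\gamma$ is the right one.

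\begin{theorem}[Matching lower bound]\label{thm:lower}
For every $\gamma\in[\frac12,1)$, $K\ge2$ and $W>0$ there are an OLDP with these parameters and a point $(s,\rho,a)$ at which, for every $k\ge1$, every $k$-copy L\"owner certificate has slack at least $W\theta_k/20$.
\end{theorem}

In particular, no choice of aggregator gives $N\times N$ certificates a worst-case slack below a fixed fraction of $W$. The theorem concerns Definition~\ref{def:cert}; it makes no claim about other polynomial approximations of $q^*$.

\paragraph{Practical cost.}
Start from $Z_0=I$. By (M3), every iterate commutes with permutations of the $k$ tensor factors. Each table entry is therefore described by
\[
\binom{k+N^2-1}{k}\le\min\bigl\{N^{2k},(k+1)^{N^2-1}\bigr\}
\]
real numbers. An update by dense linear algebra takes $KN^{O(k)}$ operations. For slack $tW$ it suffices to take $k=\lceil4\log K/((1-\gamma)t^2)\rceil$. Thus memory is polynomial in $N$ for fixed $t,\gamma,K$, and polynomial in $1/t$ and $1/(1-\gamma)$ for fixed $N$.

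\section{Conclusion}

Replacing linear averages by geometric means makes operator $Q$-learning monotone and contractive. On $k$ copies it learns an infinite-horizon certificate whose worst-case slack has the optimal order. The log-sum-exp recursion certifies at every discount too, but it need not converge. Our operators are large when both the dimension and the effective horizon are large, and we do not know whether they can be compressed. Unknown action maps, and transitions that depend on the latent, also remain open.

\appendix
\begin{center}{\LARGE\bfseries Appendix}\end{center}

\noindent Appendices~\ref{app:geo}, \ref{app:lse} and \ref{app:lower} treat Sections~\ref{sec:geo}, \ref{sec:lse} and \ref{sec:limits} in turn.

\section{Proofs for Section~\ref{sec:geo}}\label{app:geo}

\subsection{Two readouts}

For a density matrix $\nu$ and $A\succ0$, put
\[
u_\nu(A)=\log\Tr(\nu A),\qquad\ell_\nu(A)=-\log\Tr(\nu A^{-1}).
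\]
Both are multiplied by $k$ when $(\nu,A)$ is replaced by $(\nu^{\otimes k},A^{\otimes k})$. The next lemma collects standard inequalities in the form we need.

\begin{lemma}\label{lem:read}
For positive definite $A,A_i$, Hermitian $X$ and a channel $\mathcal N$:
\begin{itemize}
\item[(a)] $\ell_\nu(A)\le\Tr(\nu\log A)\le u_\nu(A)$.
\item[(b)] $u_\nu(\Lambda_p(A_i))\le\sum_ip_iu_\nu(A_i)$ and $\ell_\nu(\Lambda_p(A_i))\ge\sum_ip_i\ell_\nu(A_i)$.
\item[(c)] $u_\nu(\sum_iA_i)=\log\sum_ie^{u_\nu(A_i)}$ and $\ell_\nu(\sum_iA_i)\ge\log\sum_ie^{\ell_\nu(A_i)}$.
\item[(d)] $u_\nu(\mathcal N^\dagger(A))=u_{\mathcal N(\nu)}(A)$ and $\ell_\nu(\mathcal N^\dagger(A))\ge\ell_{\mathcal N(\nu)}(A)$.
\item[(e)] $u_\nu(e^X)\le\Tr(\nu X)+\omega(X)^2/2$ and $\ell_\nu(e^X)\ge\Tr(\nu X)-\omega(X)^2/2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Apply Jensen's inequality to the spectral distribution of $A$ in the state $\nu$.

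(b) Let $c_i=\Tr(\nu A_i)$. By (M2) and (M4), $\Lambda_p(A_i)\preceq\bigl(\prod_ic_i^{p_i}\bigr)\sum_ip_iA_i/c_i$. Taking the trace against $\nu$ gives the first claim. The second follows by applying the first to the $A_i^{-1}$ and using (M3).

(c) The first claim is linearity of the trace. For the second, let $m_i=1/\Tr(\nu A_i^{-1})$, $m=\sum_im_i$ and $p_i=m_i/m$. Operator convexity of the inverse gives
\[
\Bigl(\sum_iA_i\Bigr)^{-1}=\Bigl(\sum_ip_i\frac{A_i}{p_i}\Bigr)^{-1}\preceq\sum_ip_i^2A_i^{-1}.
\]
The trace of the right side against $\nu$ is $\sum_ip_i^2/m_i=1/m$.

(d) Use the definition of the dual map and, for $\ell$, Choi's inequality.

(e) Apply Hoeffding's lemma to the spectral distributions of $X$ and $-X$. Each is supported in an interval of length $2\omega(X)$.
\end{proof}

We have $\omega(\log F(s,a))\le\beta W/k$. So with $\rho'=\mathcal K_a(\rho)$ and $r=r(s,\rho,a)$, part (e) gives
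\begin{equation}\label{eq:reward}
\frac\beta k\bigl(r-(1-\gamma)\eps\bigr)\le(1-\gamma)\,\ell_{\rho'}(F(s,a)),\qquad
(1-\gamma)\,u_{\rho'}(F(s,a))\le\frac\beta k\bigl(r+(1-\gamma)\eps\bigr).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
(i) By complete positivity, $(\Kd a)^{\otimes k}$ is positive and unital. Together with (M1), this shows that $\G$ preserves positive definiteness and is monotone. By (M2), $\G(cZ)=c^\gamma\G Z$ for $c>0$. Thus $e^{-t}Z\preceq Z'\preceq e^tZ$ implies $e^{-\gamma t}\G Z\preceq\G Z'\preceq e^{\gamma t}\G Z$. This is the contraction, and Banach's theorem gives $Z^\star$.

(ii) The identity $\log(A^{\otimes k})=k(\log A)^{[k]}$ and (M5) give
\begin{equation}\label{eq:tensor}
\Lambda_p(A_i^{\otimes k})=\Lambda_p(A_i)^{\otimes k}.
\end{equation}
Let $Z^{(n)}=\G^nI$, and let $Q_n^\pi$ be the truncation of $Q^\pi$ to times $t<n$. We claim that for each $n$, each $(s,a)$ and each deterministic $\pi$ there is an $N\times N$ matrix $z\succ0$ such that
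\begin{equation}\label{eq:claim}
Z^{(n)}(s,a)\succeq z^{\otimes k},\qquad
\ell_\rho(z)\ge\frac\beta k\bigl(\Tr(\rho Q^\pi_n(s,a))-\eps\bigr)\quad\text{for all }\rho.
\end{equation}
For $n=0$ take $z=I$. Suppose the claim holds for $n$. After the transition $(s,a,s')$, the policy $\pi$ takes some action $a_{s'}$ and continues with some deterministic policy $\pi_{s'}$. Let $z_{s'}$ be the matrix that the claim provides for $(s',a_{s'},\pi_{s'})$, and put
\[
z=\Lambda_{P(\cdot\mid s,a)}\Bigl(\Kd a\bigl(F(s,a)\#_\gamma z_{s'}\bigr)\Bigr).
\]
Since $\sum_{a'}Z^{(n)}(s',a')\succeq z_{s'}^{\otimes k}$, monotonicity and \eqref{eq:tensor} give $Z^{(n+1)}(s,a)\succeq z^{\otimes k}$. With $\rho'=\mathcal K_a(\rho)$, Lemma~\ref{lem:read}(b,d) and \eqref{eq:reward} give
\begin{align*}
\ell_\rho(z)&\ge(1-\gamma)\ell_{\rho'}(F(s,a))+\gamma\sum_{s'}P(s'\mid s,a)\,\ell_{\rho'}(z_{s'})\\
&\ge\frac\beta k\Bigl(r(s,\rho,a)+\gamma\sum_{s'}P(s'\mid s,a)\Tr\bigl(\rho'Q_n^{\pi_{s'}}(s',a_{s'})\bigr)-\eps\Bigr)\\
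&=\frac\beta k\bigl(\Tr(\rho Q^\pi_{n+1}(s,a))-\eps\bigr).
\end{align*}
This proves the claim.

Because \eqref{eq:claim} holds for all $\rho$, Lemma~\ref{lem:read}(a) yields $\log z\succeq(\beta/k)(Q_n^\pi(s,a)-\eps I)$. By operator monotonicity of the logarithm,
\[
\log Z^{(n)}(s,a)\succeq k(\log z)^{[k]}\succeq\beta\bigl(Q_n^\pi(s,a)^{[k]}-\eps I\bigr).
\]
For a randomised policy, $Q_n^\pi(s,a)$ is a convex combination of the finitely many deterministic ones, so the outer inequality holds for it as well. Letting $n\to\infty$ proves (ii).

(iii) Define the bounded functions
\[
f_+(s,\rho,a)=\beta^{-1}u_{\rho^{\otimes k}}(Z^\star(s,a)),\qquad
f_-(s,\rho,a)=\beta^{-1}\ell_{\rho^{\otimes k}}(Z^\star(s,a)).
\]
Apply parts (b), (d), (b) and (c) of Lemma~\ref{lem:read}, in that order, to $Z^\star=\G Z^\star$. This gives
\[
\beta f_+(s,\rho,a)\le k(1-\gamma)u_{\rho'}(F(s,a))+\gamma\sum_{s'}P(s'\mid s,a)\log\sum_{a'}e^{\beta f_+(s',\rho',a')},
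\]
and the reverse inequality with $f_-$ and $\ell$ in place of $f_+$ and $u$. By \eqref{eq:reward},
\[
f_+\le\mathcal Bf_++(1-\gamma)\eps,\qquad f_-\ge\mathcal Bf_--(1-\gamma)\eps.
\]
For bounded $f,g$ we have $\sup(\mathcal Bf-\mathcal Bg)\le\gamma\sup(f-g)$. Hence $\sup(f_+-q^\beta)\le\gamma\sup(f_+-q^\beta)+(1-\gamma)\eps$, that is, $f_+\le q^\beta+\eps$. In the same way $f_-\ge q^\beta-\eps$. Lemma~\ref{lem:read}(a) now gives
\[
q^\beta-\eps\le f_-\le\beta^{-1}\Tr(\rho^{\otimes k}\log Z^\star)\le f_+\le q^\beta+\eps.
\]
Adding $\eps$ proves (iii).

By \eqref{eq:softgap}, the slack is at most $\gamma\log K/(\beta(1-\gamma))+\beta W^2/k$. The stated $\beta$ makes the two terms equal and gives \eqref{eq:rate}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sampled}}

We write $j=(s,a)$ for a table entry and use two standard facts from stochastic approximation.

\begin{lemma}\label{lem:sa}
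Let the step sizes satisfy (S).
\begin{itemize}
\item[(a)] Let $\Delta_n,c_n\ge0$ be adapted, with $\sup_nc_n<\infty$ almost surely. If
$\E[\Delta_{n+1}\mid\F_n]\le(1-\alpha_n(j))\Delta_n+\alpha_n(j)^2c_n$,
then $\Delta_n\to0$ almost surely.
\item[(b)] Fix a path on which $\sum_n\alpha_n(j)=\infty$ for all $j$. Let $0\le\lambda<1$ and $b_n\to0$, and suppose that for all $j$ and all large $n$,
\[
D_{n+1}(j)\le(1-\alpha_n(j))D_n(j)+\alpha_n(j)\bigl(\lambda\max_iD_n(i)+b_n\bigr).
\]
Then $\limsup_nD_n(j)\le0$ for all $j$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By the theorem of \citet{robbins1971}, almost surely $\Delta_n$ converges and $\sum_n\alpha_n(j)\Delta_n<\infty$. The step sizes are not summable, so the limit is $0$.

(b) Once the recursion holds, any upper bound on $\max_jD_n(j)$ that is at least $\sup_n|b_n|/(1-\lambda)$ persists. So $D=\max\{0,\limsup_n\max_jD_n(j)\}$ is finite. For $\eta>0$ and large $n$,
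\[
D_{n+1}(j)-(\lambda D+\eta)\le(1-\alpha_n(j))\bigl(D_n(j)-(\lambda D+\eta)\bigr).
\]
Every tail product of the factors $1-\alpha_n(j)$ vanishes, so $D\le\lambda D+\eta$. As $\eta$ is arbitrary, $D=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampled}]
\emph{Frozen targets.} We first follow Sturm's argument, with general step sizes. On the same samples define
\[
X_0=Z^\star,\qquad X_{n+1}(j)=X_n(j)\,\#_{\alpha_n(j)}\,Y_{Z^\star}(j,s'_n).
\]
Fix $j$, and put $\alpha=\alpha_n(j)$, $\Delta_n=\delta^2(X_n(j),Z^\star(j))$ and $c=\sum_{s'}P(s'\mid j)\,\delta^2(Z^\star(j),Y_{Z^\star}(j,s'))$. The Karcher mean of the frozen targets is $Z^\star(j)$. So \eqref{eq:npc} and \eqref{eq:var} give
\[
\E[\Delta_{n+1}\mid\F_n]\le(1-\alpha)\Delta_n+\alpha c-\alpha(1-\alpha)(\Delta_n+c)=(1-\alpha)^2\Delta_n+\alpha^2c.
\]
This is trivial when $j$ is not the sampled pair, since then $\alpha=0$. By Lemma~\ref{lem:sa}(a), $d(X_n,Z^\star)\to0$ almost surely.

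\emph{Comparison.} Properties (M1) and (M2) imply
\[
d(A\#_tB,A'\#_tB')\le(1-t)\,d(A,A')+t\,d(B,B').
\]
Summing over actions and applying $(\Kd a)^{\otimes k}$ do not increase $d$. Writing $\hat F_n$ for $F$ computed from $\hat R_n$, we obtain
\[
d\bigl(\hat Y_n(j),Y_{Z^\star}(j,s'_n)\bigr)\le(1-\gamma)\,d(\hat F_n^{\otimes k},F^{\otimes k})+\gamma\,d(Z_n,Z^\star).
\]
Therefore $D_n(j)=d(Z_n(j),X_n(j))$ satisfies the hypothesis of Lemma~\ref{lem:sa}(b) with $\lambda=\gamma$ and
\[
b_n=(1-\gamma)\,d(\hat F_n^{\otimes k},F^{\otimes k})+\gamma\,d(X_n,Z^\star)\to0.
\]
So $d(Z_n,X_n)\to0$, and hence $d(Z_n,Z^\star)\to0$, almost surely.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:greedy}}

\begin{proof}
Let $v^\beta=\beta^{-1}\log\sum_ae^{\beta q^\beta(\cdot,a)}$ and $\kappa=\beta^{-1}\log K+2\eps+2\zeta$. By Theorem~\ref{thm:main}(iii), the readout of $C$ lies in $[q^\beta-\zeta,\,q^\beta+2\eps+\zeta]$. So the greedy action $\hat a$ maximises $q^\beta$ up to $2\eps+2\zeta$, and
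\[
v^\beta(s,\rho)\le\kappa+q^\beta(s,\rho,\hat a)=\kappa+r(s,\rho,\hat a)+\gamma\sum_{s'}P(s'\mid s,\hat a)\,v^\beta(s',\mathcal K_{\hat a}(\rho)).
\]
Iterating gives $v^\beta\le v^{\hat\pi}+\kappa/(1-\gamma)$. Finally, $v^*\le v^\beta$ by \eqref{eq:softgap}.
\end{proof}

\section{Proofs for Section~\ref{sec:lse}}\label{app:lse}

Here $\sigma_x$ and $\sigma_z$ are the Pauli matrices.

\subsection{Proof of Proposition~\ref{prop:lip}}

\begin{proof}
By rescaling, assume $\beta=1$.

\emph{Upper bound.} The domain is convex, so it suffices to bound the derivative at $x$ in a Hermitian direction $h$ with $\max_i\nrm{h_i}\le1$. By Duhamel's formula, the derivative of $e^{x_i}$ is $e^{x_i/2}g_ie^{x_i/2}$, where
\[
g_i=\int_{-1/2}^{1/2}e^{tx_i}h_ie^{-tx_i}\,dt=\sum_{n\ge0}\frac{\ad_{x_i}^{2n}(h_i)}{4^n(2n+1)!},\qquad\ad_x(h)=xh-hx.
\]
Each $g_i$ is Hermitian. Since $\nrm{\ad_{x_i}}\le2\omega(x_i)\le2M$, we have $\nrm{g_i}\le L(M)$. Hence the derivative $\dot S$ of $S=\sum_ie^{x_i}$ satisfies $-L(M)S\preceq\dot S\preceq L(M)S$. The derivative of the logarithm at $S$ is the map
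\[
X\mapsto\int_0^\infty(S+t)^{-1}X(S+t)^{-1}\,dt,
\]
which is positive and sends $S$ to $I$. So the derivative of $\log S$ has norm at most $L(M)$.

\emph{Sharpness.} Let $x_\pm(\vartheta)=M(\cos\vartheta\,\sigma_z\pm\sin\vartheta\,\sigma_x)$. These matrices and their $\vartheta$-derivatives have norm $M$, and
\[
e^{x_+}+e^{x_-}=2(\cosh M\,I+\sinh M\cos\vartheta\,\sigma_z).
\]
The second diagonal entry of the logarithm has derivative $\sinh M\sin\vartheta/(\cosh M-\sinh M\cos\vartheta)$. At $\cos\vartheta=\tanh M$ and $\sin\vartheta=1/\cosh M$, this equals $\sinh M=ML(M)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lse}}

\begin{proof}
Operator monotonicity of the logarithm gives
\begin{equation}\label{eq:basic}
\LSE_\beta(x)\succeq x_i,\qquad
\nrm{\LSE_\beta(x)}\le\max_i\nrm{x_i}+\frac{\log K}\beta,\qquad
\omega(\LSE_\beta(x))\le\max_i\omega(x_i).
\end{equation}
The first two are in \citet[Prop.~5]{das2026}. For the third, suppose $\nrm{x_i-c_iI}\le M$ for all $i$. Then $\sum_ie^{\beta x_i}$ lies between the two matrices $e^{\pm\beta M}\sum_ie^{\beta c_i}I$.

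For $j=(s,a)$ define
\[
\psi_j(X)=\sup_\rho\bigl[q^*(s,\rho,a)-\Tr(\rho X)\bigr],\qquad\chi_j(X)=\omega(X)-W.
\]
Both are convex and $1$-Lipschitz. For $g=\psi$ or $g=\chi$, and every Hermitian table $Q$,
\begin{equation}\label{eq:onesided}
g_j\bigl((\T_\beta Q)(j)\bigr)\le\lambda\max_ig_i(Q(i))
\end{equation}
holds with $\lambda=\gamma$. For $\chi$ this follows from \eqref{eq:basic}, because $\Kd a$ does not increase $\omega$ and $\omega(R(j))\le(1-\gamma)W$. For $\psi$, the first inequality in \eqref{eq:basic} gives $\Tr(\rho'V_Q(s'))\ge v^*(s',\rho')-\max_i\psi_i(Q(i))$, and \eqref{eq:onesided} follows from the Bellman equation for $q^*$.

(i) By \eqref{eq:basic}, the continuous map $\T_\beta$ preserves the set of Hermitian tables whose entries have norm at most $M_\beta$. Brouwer's theorem gives a fixed point. At any fixed point, \eqref{eq:onesided} forces $\psi_j\le0$, which is the certificate property. It also forces $\chi_j\le0$.

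(ii) By \eqref{eq:basic} and $\sup_n\max_j\nrm{\hat R_n(j)}<\infty$, the iterates are almost surely bounded. Define
\[
\xi_n(j)=\gamma\Kd a\Bigl(V_{Q_n}(s'_n)-\sum_{s'}P(s'\mid j)V_{Q_n}(s')\Bigr),\qquad
\Xi_{n+1}(j)=(1-\alpha_n(j))\Xi_n(j)+\alpha_n(j)\xi_n(j),
\]
with $\Xi_0=0$. On the event $\alpha_n(j)>0$, the noise $\xi_n(j)$ has conditional mean zero. Its conditional variance is almost surely bounded in $n$. So Lemma~\ref{lem:sa}(a), applied to $\nrm{\Xi_n(j)}_F^2$, gives $\Xi_n\to0$. The difference $\tilde Q_n=Q_n-\Xi_n$ satisfies
\[
\tilde Q_{n+1}(j)=(1-\alpha_n(j))\tilde Q_n(j)+\alpha_n(j)\Bigl[(\T_\beta Q_n)(j)+\Kd a\bigl(\hat R_n(j)-R(j)\bigr)\Bigr].
\]
Let $g_j$ be any convex $1$-Lipschitz functions that satisfy \eqref{eq:onesided} at $Q=Q_n$ for all large $n$, with a fixed $\lambda\in[0,1)$. Then Lemma~\ref{lem:sa}(b) applies to $D_n(j)=g_j(\tilde Q_n(j))$, with $b_n=\max_i\nrm{\Xi_n(i)}+\max_i\nrm{\hat R_n(i)-R(i)}$. It gives
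\begin{equation}\label{eq:limsup}
\limsup_ng_j(Q_n(j))\le0.
\end{equation}
Taking $g=\psi$ proves (ii).

(iii) Choose $W'>W$ with $\lambda=\gamma L(\beta W')<1$. By Proposition~\ref{prop:lip}, $\T_\beta$ is $\lambda$-Lipschitz on the set of tables whose entries have $\omega\le W'$. By the proof of (i), this set contains every fixed point, so there is only one, say $\bar Q$. By \eqref{eq:limsup} with $g=\chi$, the set also contains $Q_n$ for all large $n$. Hence \eqref{eq:limsup} applies to $g_j(X)=\nrm{X-\bar Q(j)}$, and $Q_n\to\bar Q$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}

\begin{proof}
Rescaling the rewards reduces the claim to $\beta=1$. Call the actions $\pm$, and choose plane rotations $U_\pm$ with $U_\pm^*\sigma_zU_\pm=\pm\sigma_x$. Let $m=2\arsinh(2/\gamma)$. For a constant $c$ to be chosen, define the rewards at every state by
\[
U_\pm^*R(s,\pm)U_\pm=m\sigma_z\mp\gamma c\,\sigma_x.
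\]

\emph{A scalar reduction.} Say that state $s$ has coordinates $(t,y)$ if $Q(s,\pm)=tI+m\sigma_z\pm\gamma y\,\sigma_x$. With $l=\sqrt{m^2+\gamma^2y^2}$, we then have
\[
e^{Q(s,+)}+e^{Q(s,-)}=2e^t\Bigl(\cosh l\;I+\frac ml\sinh l\;\sigma_z\Bigr).
\]
So $V_Q(s)=(t+h(y))I+\phi(y)\sigma_z$ for a real function $h$ and
\[
\phi(y)=\artanh\Bigl(\frac ml\tanh l\Bigr).
\]
If both actions at some state lead to a state with coordinates $(t,y)$, their two targets have coordinates
\begin{equation}\label{eq:scalar}
\bigl(\gamma(t+h(y)),\ \phi(y)-c\bigr).
\end{equation}
The function $\phi$ is smooth, even and positive, with $\phi(0)=m$. For $y\ne0$ it satisfies $\phi(y)<\artanh(m/l)=\arsinh(m/(\gamma|y|))$, so $\phi(m/2)<m/2$. Thus $b\mapsto\phi(m-b)-b$ is positive at $0$ and negative at $m/2$. Fix a root $b\in(0,m/2)$.

(a) Take one state and $c=m$. The second coordinate of \eqref{eq:scalar} fixes both $y=0$ and $y=b-m$. Setting $t=\gamma h(y)/(1-\gamma)$ in each case gives two distinct fixed points.

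(b) Take $c=b$ and $f(y)=\phi(y)-b$. Then $f(0)=m-b$, $f(m-b)=0$ and $f'(0)=0$. Fix $A>|f'(m-b)|$. Let $J_0$ be the open interval of radius $A\eta$ about $0$, and $J_1$ the open interval of radius $\eta$ about $m-b$. For small $\eta>0$ their closures are disjoint, $f(J_1)\subset J_0$ and $f(J_0)\subset J_1$.

Let the states be the integers modulo $3$, and let both actions move $s$ to $s-1$. Start all states at coordinates $(0,0)$, and use step size $1/i$ for the $i$th update of each entry. In stage $n=1,2,\dots$, update the two entries of state $n\bmod3$ in pairs. Do this at least once, and continue until the $y$-coordinate of that state lies in $J_{n\bmod2}$.

Each pair of updates preserves the coordinate form, because the two entries use equal step sizes. During stage $n$ the targets do not change, and by induction their $y$-coordinate lies in $f(J_{(n-1)\bmod2})\subset J_{n\bmod2}$. The step sizes are not summable, so every stage ends. The schedule therefore satisfies (S). Stages $n$ and $n+3$ concern the same state and have opposite parity. So the $y$-coordinate of each state visits both $J_0$ and $J_1$ infinitely often, and the iterates do not converge.
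\end{proof}

\section{Proofs for Section~\ref{sec:limits}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

We embed in a decision tree the usual lower bound for the Rademacher average of a shattered set.

\begin{proof}
\emph{The instance.} Let $H=\lfloor1/(1-\gamma)\rfloor$ and $m=H\lfloor\log_2K\rfloor$, so that $2^m\le K^H$. From a start state $s_0$, every action leads to the root of a $K$-ary tree of depth $H$. In the tree, actions select children, and the leaves are absorbing. Label the leaves with vectors $x\in\{\pm1\}^m$ so that every vector occurs.

Let $N=2m$, with basis indexed by $(i,\varsigma)\in\{1,\dots,m\}\times\{\pm1\}$, and let every $\mathcal K_a$ be the identity. Let $D_x$ be the diagonal matrix with entry $x_i\varsigma$ at $(i,\varsigma)$. Set $R=(1-\gamma)WD_x$ at each leaf labelled $x$, and $R=0$ elsewhere. At $\rho=I/N$ all rewards vanish, so $q^*(s_0,\rho,a)=0$. A policy that goes to a leaf labelled $x$ has $Q^\pi(s_0,a)=\gamma^{H+1}WD_x$.

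\emph{The slack.} Let $C$ be a $k$-copy certificate. The diagonal entry of $C(s_0,a)$ at $((i_1,\varsigma_1),\dots,(i_k,\varsigma_k))$ is at least
\[
\gamma^{H+1}W\max_x\frac1k\sum_{l=1}^kx_{i_l}\varsigma_l=\frac{\gamma^{H+1}W}k\sum_{i=1}^m|S_i|,\qquad S_i=\sum_{l:\,i_l=i}\varsigma_l.
\]
The readout at $\rho$ is the mean of these entries over independent uniform pairs $(i_l,\varsigma_l)$. With $\mu=k/m$ we have $\E S_i^2=\mu$ and $\E S_i^4\le\mu+3\mu^2$. H\"older's inequality gives
\[
\E|S_i|\ge\frac{(\E S_i^2)^{3/2}}{(\E S_i^4)^{1/2}}\ge\frac\mu{\sqrt{1+3\mu}}.
\]
The slack is therefore at least
\[
\frac{\gamma^{H+1}W}{\sqrt{1+3k/m}}\ge\frac{\gamma^{H+1}W}2\min\bigl\{1,\sqrt{m/k}\bigr\}.
\]

\emph{Constants.} The function $\gamma^{1/(1-\gamma)}$ is increasing, so $\gamma^{H+1}\ge\gamma\cdot\gamma^{1/(1-\gamma)}\ge1/8$ for $\gamma\ge1/2$. Also $H\ge\gamma/(1-\gamma)$ and $\lfloor\log_2K\rfloor\ge\log K/(2\log2)$. Hence the slack is at least $W\theta_k/(16\sqrt{2\log2})\ge W\theta_k/20$.
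\end{proof}

\end{document}
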